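# Can every invertible operator be approximated by strongly monotone layers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition of strongly monotone layers on a Hilbert space remains invertible when each layer is projected onto a finite-dimensional subspace. We determine which operators such networks can approximate. In infinite dimensions, an operator and its inverse can be approximated uniformly on every ball if and only if both are uniformly continuous on balls. No smoothness, compactness or orientation condition is needed, and no zero-initialized channels are used. For a bilipschitz operator, depth $O((R/\varepsilon)\log(R/\varepsilon))$ gives accuracy $\varepsilon$ on the ball of radius $R$. The layers depend continuously on the operator, which yields a continuous, invertible discretization of all operators with a given bilipschitz constant, to any prescribed accuracy. Exact representation, on the other hand, can fail. The proof also gives a nonlinear version of Kuiper's theorem: the group of these operators is contractible.

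## 1 Introduction

Neural operators [15] model maps between function spaces. A single model is meant to serve at all resolutions, so its structural properties should survive discretization. Invertibility, which matters in generative modeling and inverse problems, does not survive automatically. Furuya, Puthawala, de Hoop and Lassas [10] showed that no continuous scheme discretizes all diffeomorphisms of a Hilbert space by finite-dimensional diffeomorphisms with uniform convergence on balls. They also found a class of layers that avoids the obstruction. The Galerkin projection of a strongly monotone layer is strongly monotone, and hence invertible, on every finite-dimensional subspace.

This raises the question of how much can be built from such layers. It is answered in [10, Theorem 4] for bilipschitz maps $x\mapsto x+T_2G(T_1x)$ with $T_1,T_2$ compact and $G$ of class $C^1$. On a ball, such a map is a composition of strongly monotone layers and at most one reflection. Compactness reduces the problem to finite dimensions, and differentiability supplies a path to a linear map. Many invertible operators lack these properties. Nonlinear pointwise activations on $L^2$ are not $C^1$, and solution operators of reversible evolution equations are usually not compact perturbations of the identity.

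We show that approximation requires neither property, nor the bilipschitz condition, nor the reflection. The only hypothesis is uniform continuity of the operator and its inverse on balls, and this hypothesis is necessary.

The difference between balls and compact sets is essential here. A compact set lies close to a finite-dimensional subspace, and a network can use the remaining coordinates as empty workspace. Such a network is tied to one resolution. A ball contains inputs of every resolution, and no invertible network can clear even one coordinate while keeping the input in the others.

We therefore use a workspace that cannot be initialized. There are maps from Hilbert space onto an infinite-dimensional sphere whose value can be changed at will by arbitrarily small motions of the input. We treat this value as a memory register, and design a computation that gives the right answer whatever the register initially contains.

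### 1.1 Related work

Residual layers with contractive residuals are a standard invertible architecture [2]. In $\mathbb R^d$, Bartlett, Evans and Long [1] factor orientation-preserving bilipschitz maps with Lipschitz derivative into near-identity maps on a ball. Universality of other invertible architectures is proved in [20], and approximation after padding the input with zeros in [21]. For nonsmooth bilipschitz maps of a cube, David, Romney and Schul [9] factor into maps of small distortion outside a set of small measure, with constants depending on $d$. In infinite dimensions, the universality theorems for injective neural operators [11] and for flows [8] concern compact sets. The closest earlier results on balls are [10, Theorems 4 and 5].

Kuiper [16] proved that the linear group of Hilbert space is contractible in the norm topology. Renz [18] proved that its homeomorphism group is contractible in the compact-open topology. We use uniform convergence on balls, which restricts to the norm topology on linear operators.

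One ingredient comes from recent work on the Lipschitz geometry of balls and spheres. Y. Zhang [22] splits a sphere factor off $\ell_p$, $1<p<\infty$, $p\ne2$, and absorbs a further sphere by shifting a sequence of such factors. This leads to a bilipschitz map of the ball onto the sphere; that paper credits Hamad with a proposed map of this kind in Hilbert space. Our Proposition 2 is the Hilbert space form of the absorption step, and we do not claim it as new. Lemma 4 is a relative of [22, Lemma 2.4]. Because we need explicit vector fields, we obtain the sphere factor from the parallel transport map of Terng and Thorbergsson [19] and the Lipschitz contractibility of the sphere [3].

Other ideas we use are Klee's two-shear trick [14], the stable homeomorphisms of Brown and Gluck [4] (see also [13]), and Alexander's rescaling trick. Computing with uninitialized memory is the theme of catalytic computation [6].

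### 1.2 Our contributions

1. We characterize the operators that can be approximated on balls, together with their inverses, by near-identity strongly monotone layers (Theorem 1).
2. We prove that these operators form a contractible group (Theorem 2).
3. For bilipschitz operators we give a depth bound involving no dimension and no smoothness norm (Theorem 3), and a continuous discretization (Corollary 1). We also show that the depth cannot be bounded independently of the accuracy (Theorem 4).

## 2 Definitions and notation

### 2.1 Invertible operators on Hilbert space

Let $X$ be a real, separable, infinite-dimensional Hilbert space. We write $|\cdot|$ for Hilbert norms, $B_R$ for the closed ball of radius $R$ about $0$, and $\|F\|_R=\sup_{B_R}|F|$. Juxtaposition of maps denotes composition. Constants $C$ are absolute, and constants $C_L$ depend only on $L$. A bijection is *$L$-bilipschitz* if it and its inverse are $L$-Lipschitz.

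**Definition 1.** Let $\mathcal G$ be the set of bijections $F\colon X\to X$ such that $F$ and $F^{-1}$ are uniformly continuous on every ball. We write $F_n\to F$ if $\|F_n-F\|_R\to0$ for every $R$.

Elements of $\mathcal G$ are bounded on balls, since balls are convex. The convergence just defined is metrizable.

**Lemma 1.** *$\mathcal G$ is a topological group.*

Let $S$ be the unit sphere of $E=\mathbb Re\oplus X$, where $|e|=1$. We identify $X\cup\{\infty\}$ with $S$ by stereographic projection:
$$
s=\frac{(1-|y|^2)e+2y}{1+|y|^2},\qquad |s-s'|=\frac{2|y-y'|}{\sqrt{1+|y|^2}\sqrt{1+|y'|^2}}. \tag{1}
$$
The letter $s$ denotes a point of $S\subset E$, and $y$ or $w$ its coordinate. We give $X\times S$ the sum metric $d$, and write $\pi$ for the projection onto $X$. We also fix the cutoff $\theta(r)=\min\{1,(2-r)_+\}$.

### 2.2 Layers, networks and flows

**Definition 2.** Let $0<\kappa<1$. A *$\kappa$-layer* is a map $\mathrm{Id}+N\colon X\to X$ with $\operatorname{Lip}(N)\le\kappa$. A *$\kappa$-network of depth $J$* is a composition of $J$ such layers.

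A $\kappa$-layer $H$ is strongly monotone, since $\langle Hx-Hx',x-x'\rangle\ge(1-\kappa)|x-x'|^2$. It is a bilipschitz bijection, inverted by fixed-point iteration. We do not require $N$ to be compact, because with compact residuals only compact perturbations of the identity could be approximated on balls.

Let $v_t$, $0\le t\le1$, be vector fields on $X$ with $\operatorname{Lip}(v_t)\le c$, where $c>0$. Here and below, vector fields are piecewise continuous in time. We call the time-one map a *flow of cost $c$*. Costs add under composition. They are unchanged by inversion and by conjugation with translations or dilations.

By Gronwall's inequality, the evolution over a time interval of length $\Delta$ differs from the identity by a map with Lipschitz constant at most $e^{c\Delta}-1$. Hence a flow of cost $c$ is a $\kappa$-network of depth
$$
J\le 1+2c/\kappa. \tag{2}
$$

## 3 Approximation of invertible operators

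We first record why the usual padding argument is unavailable. We then state the main theorem and describe the two parts of its proof. All proofs are in Appendix A.

### 3.1 An obstruction to zero padding

On $X\oplus X$, two shears send $(x,0)$ to $(x,F(x))$ and then to $(0,F(x))$. Since $X\oplus X$ is isometric to $X$, one might hope to prepare the input $(x,0)$ approximately by a network. This is impossible on a ball.

**Proposition 1.** *If $U\colon X\to X$ is a linear isometry that is not onto, then $\|G-U\|_1\ge1/2$ for every $G\in\mathcal G$.*

### 3.2 Strongly monotone layers are universal

**Theorem 1 (Universality).** *Let $0<\kappa<1$. For maps $F,F'\colon X\to X$ the following are equivalent.*

*(a) $F\in\mathcal G$ and $F'=F^{-1}$.*

*(b) For all $R,\varepsilon>0$ there is a $\kappa$-network $G$ with $\|G-F\|_R\le\varepsilon$ and $\|G^{-1}-F'\|_R\le\varepsilon$.*

In particular, every uniform homeomorphism of Hilbert space is a limit of bilipschitz homeomorphisms, uniformly on balls.

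**Remark 1.** By [12, Theorem H], an $L$-Lipschitz map $X\to X$ is a uniform limit of $CL$-Lipschitz maps of class $C^\infty$. Since $\kappa$ is arbitrary, the layers in Theorem 1 can be taken to be $C^\infty$-diffeomorphisms. We do not use this below.

### 3.3 Reduction to operators that fix a ball

Hilbert space absorbs a sphere at bounded distance from the projection; compare [22].

**Proposition 2.** *There are a constant $C_0$ and a bilipschitz bijection $h\colon X\times S\to X$ with $|h(x,s)-x|\le C_0$ for all $(x,s)$.*

We let $F$ act on $X$ and $F^{-1}$ act on the sphere. After rescaling, the second action is almost invisible. It is useful because $F\times F^{-1}$ is a commutator near the origin.

**Proposition 3.** *There are points $o,o'\in B_{C_0}$ and continuous maps $F\mapsto A_F$ and $F\mapsto A'_F$ from $\{F\in\mathcal G:F(0)=0\}$ to $\mathcal G$ with the following properties.*

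*(i) $A_F$ is the identity on a ball about $o$, and $A'_F$ is the identity on a ball about $o'$. The radii can be chosen locally uniformly in $F$.*

*(ii) $|A_FA'_F(x)-F(x)|\le C_0+\sup_{|x'-x|\le C_0}|F(x')-F(x)|$ for all $x$.*

*(iii) If $F$ is $L$-bilipschitz, then $A_F$ and $A'_F$ are $C_L$-bilipschitz, and the radii in (i) can be taken to be $1/C_L$.*

For $r>0$ put $F^{(r)}(x)=F(rx)/r$ and $F_r(x)=rA_{F^{(r)}}A'_{F^{(r)}}(x/r)$. Then (ii) becomes
$$
|F_r(x)-F(x)|\le C_0r+\sup_{|x'-x|\le C_0r}|F(x')-F(x)|. \tag{3}
$$
Thus $F_r\to F$ as $r\to0$. This already determines the homotopy type of $\mathcal G$.

**Theorem 2 (Nonlinear Kuiper theorem).** *The group $\mathcal G$ and its subgroup of bilipschitz maps are contractible in the topology of uniform convergence on balls.*

### 3.4 Computing with an uninitialized sphere

For $A\in\mathcal G$ consider the one-parameter group
$$
\Phi_t(x)=A(e^tA^{-1}(x)).
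$$
It need not be generated by a Lipschitz vector field. If $A$ is the identity on $B_\rho$, $\rho\le1$, then
$$
A(x)=\Phi_T(e^{-T}x)\qquad\text{for }|x|\le\rho e^T. \tag{4}
$$
So it remains to approximate $\Phi_T$ on $B_1$. We first do this with an additional variable in $S$.

**Definition 3.** Let $\alpha\ge1$ and $D=\{|y|\le1/2\}\subset S$. A *gate of size $\alpha$* is a map of $X\times S$ of one of two types.

1. A *sphere gate* is the time-one map of $\dot x=0$, $\dot s=\xi_t(x,s)$, where $\xi_t(x,s)\perp s$, $|\xi_t|\le\alpha$, $\operatorname{Lip}_s\xi_t\le\alpha$ and $\operatorname{Lip}_x\xi_t\le e^\alpha$.
2. A *read gate* is a map $(x,s)\mapsto(x+b(s),s)$, where $b\colon S\to X$ vanishes outside $D$ and $\operatorname{Lip}b\le e^\alpha$.

A *circuit* is a finite composition of gates. Its size is the sum of their sizes.

**Proposition 4.** *Let $A\in\mathcal G$, $T\ge1$ and $\varepsilon>0$. There is a circuit $\Gamma$ such that*
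$$
|\pi\Gamma(x,s)-\Phi_T(x)|\le\varepsilon\qquad\text{for all }x\in B_1\text{ and all }s\in S.
$$
*If $A$ is $L$-bilipschitz, $A(0)=0$ and $\varepsilon=1$, then $\Gamma$ can be chosen with $28$ gates and size at most $C_LTe^T$.*

When $y$ is small, two shears turn $\Phi_t$ approximately into a dilation of the second variable. We cut this dilation off very slowly as $|y|$ grows. One pass then advances $x$ for a fraction of the time $T$ that depends on $|y|$. A second pass, with the poles of $S$ interchanged, supplies the remaining fraction.

The additional variable can then be simulated inside $X$.

**Proposition 5.** *Let $\Gamma$ be a circuit with $m$ gates and size $n$, and let $0<\eta\le1$. There are a map $s_1\colon X\to S$ and a flow $G$ on $X$ of cost at most $Cm(n+\log(1/\eta))$ such that*
$$
|G(x)-\pi\Gamma(x,s_1(x))|\le\eta\qquad\text{for all }x\in X.
$$

We have no control over the value $s_1(x)$. This is why Proposition 4 must hold for every $s$.

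## 4 Quantitative approximation

**Theorem 3 (Depth).** *Let $L\ge1$, $0<\kappa<1$ and $0<\varepsilon\le R/2$. There is an integer*
$$
J\le\frac{C_L}{\kappa}\,\frac R\varepsilon\,\log\frac R\varepsilon
$$
*such that every $L$-bilipschitz $F\colon X\to X$ has a $\kappa$-network $G=(\mathrm{Id}+N_J)\cdots(\mathrm{Id}+N_1)$ with*
$$
\|G-F\|_R\le\varepsilon,\qquad\|G^{-1}F-\mathrm{Id}\|_R\le\varepsilon.
$$
*The residuals can be chosen so that each map $F\mapsto N_j$ is continuous into the topology of uniform convergence on $X$.*

For a finite-dimensional subspace $V\subset X$ with orthogonal projection $P_V$, define
$$
F_V=(\mathrm{Id}+P_VN_J)\cdots(\mathrm{Id}+P_VN_1)\big|_V.
$$

**Corollary 1 (Continuous discretization).** *Fix $L,\kappa,R,\varepsilon$ as above. On the class of all $L$-bilipschitz operators, the scheme $F\mapsto(F_V)_V$ has the following properties.*

*(i) For every $V$, the map $F_V$ is a composition of $J$ strongly monotone homeomorphisms of $V$, and is $(1-\kappa)^{-J}$-bilipschitz.*

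*(ii) If $F_n\to F$, then $(F_n)_V\to F_V$ uniformly on $V$, uniformly over all $V$.*

*(iii) For every compact $K\subset B_R$,*
$$
\limsup_{V\to X}\ \sup_{x\in K}\ \max\big\{|F_V(P_Vx)-F(x)|,\ |F_V^{-1}(P_VF(x))-x|\big\}\le\varepsilon.
$$

Here $V\to X$ refers to the ordering by inclusion. One network serves all $V$ and all $K$. The corollary is consistent with the no-go theorem of [10], which requires uniform convergence on the balls of $V$.

Finally, approximation cannot be replaced by equality.

**Theorem 4.** *There is a bilipschitz map $f$ of $\mathbb R^4$ such that $F=f\times\mathrm{Id}$ on $X=\mathbb R^4\oplus X'$ satisfies*
$$
\inf\{\|G-F\|_1: G\text{ is a }\kappa\text{-network of depth }J\text{ on }X\}>0
$$
*for every $J$ and every $\kappa<1$.*

The layers here may use all of the infinitely many coordinates. In particular, the $C^1$ hypothesis in the exact decomposition of [10, Theorem 4] cannot be dropped, even if noncompact residuals are allowed.

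## 5 Conclusion

In infinite dimensions, restricting a network to strongly monotone layers costs nothing in approximation power. These layers approximate every operator that is uniformly continuous on balls together with its inverse, and they remain invertible at every resolution. For bilipschitz operators the required depth can be unbounded, but it is at most nearly linear in $R/\varepsilon$. We have not determined its optimal order. We also do not know whether the approximating networks can have bilipschitz constants independent of $R/\varepsilon$.

## References

[1] P. L. Bartlett, S. N. Evans, P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.

[2] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.

[3] Y. Benyamini, Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.* 88, 1983.

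[4] M. Brown, H. Gluck. Stable structures on manifolds I. *Ann. of Math.* 79, 1964.

[5] R. Budney, D. Gabai. Knotted 3-balls in $S^4$. arXiv:1912.09029, 2019.

[6] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[7] D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8, 1998.

[8] S. Chen, J. He, X.-C. Tai. Neural flow operators can approximate any operator: abstract frameworks and universal approximations. arXiv:2605.22557, 2026.

[9] G. C. David, M. Romney, R. Schul. Factorization and piecewise affine approximation of bi-Lipschitz mappings on large sets. arXiv:2409.05825, 2024.

[10] T. Furuya, M. Puthawala, M. V. de Hoop, M. Lassas. Can neural operators always be continuously discretized? arXiv:2412.03393, 2024.

[11] T. Furuya, M. Puthawala, M. Lassas, M. V. de Hoop. Globally injective and bijective neural operators. arXiv:2306.03982, 2023.

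[12] P. Hájek, M. Johanis. Smooth approximations. *J. Funct. Anal.* 259, 2010.

[13] R. C. Kirby. Stable homeomorphisms and the annulus conjecture. *Ann. of Math.* 89, 1969.

[14] V. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78, 1955.

[15] N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. *J. Mach. Learn. Res.* 24, 2023.

[16] N. H. Kuiper. The homotopy type of the unitary group of Hilbert space. *Topology* 3, 1965.

[17] D. Preiss. Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.* 91, 1990.

[18] P. L. Renz. The contractibility of the homeomorphism group of some product spaces by Wong's method. *Math. Scand.* 28, 1971.

[19] C.-L. Terng, G. Thorbergsson. Submanifold geometry in symmetric spaces. *J. Differential Geom.* 42, 1995.

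[20] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

[21] H. Zhang, X. Gao, J. Unterman, T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. *ICML*, 2020.

[22] Y. Zhang. Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces. arXiv:2612.36990, 2026.

## Appendix A. Proofs

### A.1 Proofs from Secs. 2 and 3.1

**Proof of Lemma 1.** If $F_n\to F$ and $G_n\to G$, the sets $G_n(B_R)$ lie in one ball. Hence
$$
F_nG_n-FG=(F_n-F)G_n+(FG_n-FG)\to0
$$
uniformly on $B_R$.

For any homeomorphism $H$ of $X$ and $0<\eta\le R$,
$$
\|H-\mathrm{Id}\|_{3R}\le\eta\quad\Longrightarrow\quad\|H^{-1}-\mathrm{Id}\|_R\le\eta. \tag{5}
$$
Indeed, $H^{-1}(B_R)$ is connected, contains $0$ and misses the sphere of radius $3R$, so it lies in $B_{3R}$. Applying (5) to $H=F^{-1}F_n$ shows that $F_n^{-1}=H^{-1}F^{-1}\to F^{-1}$. ∎

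**Proof of Proposition 1.** Let $v\ne0$ be orthogonal to the range of $U$. The set $G^{-1}(G(0)+\mathbb Rv)$ is connected, is unbounded and contains $0$. It therefore contains a unit vector $x$. Since $G(x)-G(0)\perp Ux$, we have $1\le|G(x)-G(0)-Ux|\le2\|G-U\|_1$. ∎

### A.2 Auxiliary results on the sphere

Let $\mathfrak g$ be the Hilbert space of skew-symmetric Hilbert–Schmidt operators on $E$. Its norm dominates the operator norm. For $\xi,s\in E$ define $\xi\wedge s\in\mathfrak g$ by
$$
(\xi\wedge s)z=\langle s,z\rangle\xi-\langle\xi,z\rangle s.
$$
Then $|\xi\wedge s|\le2|\xi||s|$, and $(\xi\wedge s)s=\xi$ when $s\in S$ and $\xi\perp s$. Put $\mathcal H=L^2([0,1];\mathfrak g)$, a separable infinite-dimensional Hilbert space.

**Lemma 2.** *There are a $1$-Lipschitz, Fréchet differentiable map $\sigma\colon\mathcal H\to S$ and linear isometric embeddings $\Lambda_u\colon\mathfrak g\to\mathcal H$, $u\in\mathcal H$, such that*
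$$
|\Lambda_uK-\Lambda_vK|\le2|K||u-v|,\qquad D\sigma(u)\Lambda_uK=K\sigma(u). \tag{6}
$$

**Proof.** For $u\in\mathcal H$ let $g_u(r)$ solve the linear equation $g'=g\,u(r)$, $g(0)=I$. The operators $g_u(r)$ are orthogonal because $u(r)$ is skew-symmetric. Put
$$
\sigma(u)=g_u(1)e,\qquad(\Lambda_uK)(r)=g_u(r)^{-1}Kg_u(r).
$$
Differentiating $g_vg_u^{-1}$ gives
$$
g_v(r)g_u(r)^{-1}-I=\int_0^r g_v\,(v-u)\,g_u^{-1}.
$$
Thus $\|g_v(r)-g_u(r)\|_{\rm op}\le|v-u|$, which proves both Lipschitz bounds. Replacing $g_v$ by $g_u$ under the integral, we obtain
$$
\sigma(v)-\sigma(u)=\Big(\int_0^1g_u\,(v-u)\,g_u^{-1}\Big)\sigma(u)+O(|v-u|^2).
$$
This identifies $D\sigma(u)$ and gives the second formula in (6). ∎

The next lemma is a form of the Lipschitz contractibility of $S$ [3].

**Lemma 3.** *There is a family $K_t(s)\in\mathfrak g$, $0\le t\le1$, bounded and Lipschitz in $s\in S$ uniformly in $t$, with the following property. The time-one map $O_s$ of $\dot z=K_t(s)z$ is an orthogonal operator on $E$ with $O_ss=e$.*

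**Proof.** Identify $E$ with $L^2[0,1]$ so that $e$ is the constant function $1$. Put $m_s(r)=\int_0^rs^2$, so that $\sup_r|m_s-m_{s'}|\le2|s-s'|$. Define
$$
\phi_0(s)=s,\quad\phi_1(s)=\sqrt6\,(2m_s-1)_+\,s,\quad\phi_2(s)=\sqrt6\,(1-2m_s)_+\,|s(\cdot)|,\quad\phi_3(s)=e.
$$
These maps are Lipschitz. They take values in $S$, as the substitution $m=m_s(r)$ shows. Moreover $\langle\phi_i(s),\phi_{i+1}(s)\rangle\ge0$, so the broken line through these four points has norm at least $1/\sqrt2$.

Let $c_t(s)$ be its normalization, with each segment traversed in time $1/3$. Then $c_t$ and $\dot c_t$ are bounded and Lipschitz in $s$. Put $K_t(s)=\dot c_t(s)\wedge c_t(s)$. The curve $c_t(s)$ solves $\dot z=K_t(s)z$ and joins $s$ to $e$. ∎

We also need a local interchange of two variables. Let $\mathcal J$ be a skew-symmetric operator on $X\oplus X$ that vanishes on the diagonal and satisfies $\mathcal J^2=-I$ on the antidiagonal. Define
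$$
\omega(z)=\exp\big(\pi\theta(|z|/2)\mathcal J\big)z.
$$
This map interchanges the two components when $|z|\le2$, and is the identity when $|z|\ge4$. It is the time-one map of the Lipschitz field $\pi\theta(|z|/2)\mathcal Jz$, which has bounded support. Extending it by the identity, we regard $\omega$ as a bilipschitz map of $X\times S$ or of $S\times S$.

**Lemma 4.** *Let $\tau(s_1,s_2)=(s_2,s_1)$. There is a time-one map $\psi$ of a bounded Lipschitz time-dependent tangent field on $S\times S$ such that $\psi=\tau$ on $D\times S$.*

**Proof.** Such time-one maps form a group that contains $\omega$ and is invariant under conjugation by $\tau$. We construct an element $\chi$ that maps $D\times S$ into $\{|y_1|^2+|y_2|^2\le4\}$. Since $\omega=\tau$ on this set, $\psi=(\tau\chi^{-1}\tau)\,\omega\,\chi$ is then as required.

By (1), the field $\dot y=a$, for $a\in X$, has on $S$ the form
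$$
\dot s=(1+\langle s,e\rangle)a-\langle s,a\rangle(s+e). \tag{7}
$$
Fix a surjective linear isometry $\iota\colon E\to X$. The first factor of $\chi$ is $y_1\mapsto y_1+\iota s_2$, which belongs to the group by (7). The second is the time-one map of
$$
\dot y_1=0,\qquad\dot s_2=\beta(|y_1|)\,K_t(\hat s)\,s_2,\qquad\hat s=\iota^{-1}y_1/|y_1|,
$$
where $\beta$ is Lipschitz, equals $1$ on $[1/2,3/2]$ and vanishes outside $[1/4,2]$.

Start in $D\times S$. After the first factor, $|y_1-\iota s_2|\le1/2$. Hence $1/2\le|y_1|\le3/2$ and $|\hat s-s_2|\le1$. The second factor replaces $s_2$ by $O_{\hat s}s_2$, which is within distance $1$ of $e$. Its coordinate therefore satisfies $|y_2|\le1$. ∎

### A.3 Proofs from Sec. 3.3

**Proof of Proposition 2.** For $s\in S$ let $T_s$ be the time-one map of $\dot u=\Lambda_uK_t(s)$ on $\mathcal H$. This field is bounded and Lipschitz in $(u,s)$. Hence $T_su$ and $T_s^{-1}u$ are Lipschitz in $(u,s)$ and lie within distance $C$ of $u$. By (6), $\sigma(T_su)=O_s\sigma(u)$.

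Put $Y=\sigma^{-1}(e)$. It follows that
$$
j\colon Y\times S\to\mathcal H,\qquad j(p,s)=T_s^{-1}p,
$$
is a bilipschitz bijection, with inverse $u\mapsto(T_{\sigma(u)}u,\sigma(u))$. Also $|j(p,s)-p|\le C$.

Identify $X$ with the orthogonal sum of copies of $\mathcal H$ indexed by $k\ge1$. Write the components of $x$ as $x_k=2^{-k}j(p_k,s_k)$, and define
$$
h(x,s_0)_k=2^{-k}j(p_k,s_{k-1}).
$$
The $k$-th component moves by at most $2C\,2^{-k}$. So $h(x,s_0)\in X$ and $|h(x,s_0)-x|\le C_0:=2C$. The opposite shift is well defined for the same reason, and it inverts $h$. Finally, both $d((x,s_0),(x',s_0'))^2$ and $|h(x,s_0)-h(x',s_0')|^2$ are comparable to
$$
\sum_{k\ge1}4^{-k}|p_k-p'_k|^2+\sum_{k\ge0}4^{-k}|s_k-s'_k|^2.\qquad∎
$$

**Proof of Proposition 3.** Extend $F$ and $F^{-1}$ to $S$ by fixing $\infty$. Both maps are bounded on balls, so each tends to $\infty$ as $|y|\to\infty$. By Lemma 1 this holds uniformly along convergent sequences in $\mathcal G$. It follows from (1) that the extensions are uniformly continuous on $S$ and depend continuously on $F$ in the uniform metric. If $F$ is $L$-bilipschitz, then (1) and $F(0)=0$ show that they are $L^3$-Lipschitz.

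On $X\times S$ define
$$
\widetilde F(x,y)=(F(x),F^{-1}(y)),\qquad W=(F\times\mathrm{Id})\,\omega\,(F\times\mathrm{Id})^{-1}\omega^{-1}.
$$
The map $W$ is the identity where $|y|\ge4$. If $|x|$, $|y|$ and $|F^{-1}(y)|$ are at most $1$, its four factors act by
$$
(x,y)\mapsto(y,x)\mapsto(F^{-1}y,x)\mapsto(x,F^{-1}y)\mapsto(Fx,F^{-1}y).
$$
Thus $W^{-1}\widetilde F$ is the identity on $B_1\times B_\rho$ whenever $\rho\le1$ and $\|F^{-1}\|_\rho<1$. This condition is open in $F$, and it holds with $\rho=1/(2L)$ in the bilipschitz case.

Put
$$
A_F=hWh^{-1},\qquad A'_F=hW^{-1}\widetilde Fh^{-1},\qquad o=h(0,\infty),\qquad o'=h(0,0).
$$
Properties (i) and (iii) follow, and continuity in $F$ follows from Lemma 1. For (ii), write $x=h(x',s)$. Then $|x'-x|\le C_0$, and $A_FA'_F(x)=h\widetilde F(x',s)$ is within $C_0$ of $F(x')$. ∎

**Proof of Theorem 2.** We concatenate three homotopies, each of which preserves the class of bilipschitz maps.

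The first is $F-tF(0)$, which reduces to the case $F(0)=0$.

The second is $F_r$, $0\le r\le1$, with $F_0=F$. It is jointly continuous for $r>0$ by Proposition 3 and Lemma 1. If $F_n\to F$ and $r_n\to0$, the right side of (3) for $(F_n,r_n)$ tends to $0$ uniformly on balls. So it is also jointly continuous at $r=0$. It ends at $A_FA'_F$.

The third replaces $A_F$ by
$$
x\mapsto o+t^{-1}\big(A_F(o+t(x-o))-o\big),
$$
with $t$ decreasing from $1$ to $0$, and treats $A'_F$ in the same way about $o'$. If $A_F$ is the identity within distance $\rho$ of $o$, the displayed map is the identity within distance $\rho/t$. Since $\rho$ is locally uniform in $F$, this homotopy extends continuously by the identity at $t=0$. ∎

### A.4 Proofs from Sec. 3.4

The inverse of a circuit is a circuit of the same size. We use three kinds of circuits.

*Radial motions.* Let $\gamma_t(x,\ell)$ be a bounded Lipschitz real function, and write $\ell=\log|y|$. The equation $\dot y=\gamma_t(x,\ell)y$ has on $S$ the form $\dot s=\gamma_t\,\zeta(s)$, where $\zeta(s)=\langle s,e\rangle s-e$. The field $\zeta$ vanishes at both poles, and $|\nabla\ell|\,|\zeta|=1$ elsewhere. So the time-one map is a sphere gate of size at most
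$$
C(1+\sup|\gamma|+\operatorname{Lip}_\ell\gamma)+\log(2+\operatorname{Lip}_x\gamma). \tag{8}
$$
In particular, the dilation $y\mapsto\lambda y$ has size $C(1+|\log\lambda|)$.

*Writing.* Let $\lambda\ge2$, and let $a\colon X\to X$ satisfy $\sup|a|\le\lambda$ and $\operatorname{Lip}a\le\lambda$. By (7), translation of $y$ by $a(x)/\lambda$ is a sphere gate of size $C$. Conjugating by a dilation, we see that $(x,y)\mapsto(x,y+a(x))$ is a circuit with three gates and size $C\log\lambda$.

*Reading.* Let $\lambda\ge2$, and let $b\colon X\to X$ vanish outside $B_\lambda$ and satisfy $\operatorname{Lip}b\le\lambda$. Put $b(\infty)=0$. The function $b(2\lambda y)$ defines a read gate of size $C\log\lambda$. Hence $(x,y)\mapsto(x+b(y),y)$ is also a circuit with three gates and size $C\log\lambda$.

**Proof of Proposition 4.**

*Step 1: two shears.* Choose $R_0$ so that $\|\Phi_t\|_2\le R_0-1$ for $0\le t\le T$. Then choose
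$$
R_1\ge e^T\|A^{-1}\|_{R_0+1},\qquad R_2\ge\max\{R_0,\,1+\|A\|_{R_1}\}.
$$
Put $a(x)=\theta(|x|/R_2)A^{-1}(x)$ and $b(w)=\theta(|w|/(2R_1))A(w)$, and define
$$
Q(x,y)=(x-b(w),w),\qquad w=y+a(x).
$$
Without the cutoffs, the first component of $Q$ would be
$$
p(x,y)=x-A(y+A^{-1}(x)).
$$
We set $p(x,\infty)=\infty$.

*Step 2: levels.* Fix $0<r_0\le1$ and an integer $M\ge4T$. We have
$$
p=A(A^{-1}x)-A(A^{-1}x+y),\qquad y=A^{-1}(x-p)-A^{-1}(x).
$$
By uniform continuity, we can choose $r_0>r_1>\dots>r_M>0$ so that for all $x\in B_{R_0}$,
$$
|y|\le r_{k+1}\Rightarrow|p|\le r_k,\qquad|p|\le r_{k+1}\Rightarrow|y|\le r_k.
$$
Define $\nu\colon[0,\infty]\to[0,M]$ by $\nu(r_k)=k$, interpolating linearly in $\log r$, with $\nu=M$ below $r_M$ and $\nu=0$ above $r_0$. The two implications give
$$
\big|\nu(|p(x,y)|)-\nu(|y|)\big|\le2\qquad(x\in B_{R_0},\ y\in X\cup\{\infty\}). \tag{9}
$$

*Step 3: one pass.* Put $c(p)=T\nu(|p|)/M$. Let $\Delta$ be the radial gate acting on pairs $(p,w)$ by
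$$
\dot p=0,\qquad\dot w=c(p)\,\theta(|w|/R_1)\,w,
$$
and put $P=Q^{-1}\Delta Q$. Let $x\in B_{R_0}$, $p=p(x,y)$ and $(x',y')=P(x,y)$. We claim that
$$
p(x',y')=p,\qquad x'=q+\Phi_{c(p)}(x-q)\quad\text{for some }|q|\le r_0. \tag{10}
$$

Here $w=y+A^{-1}(x)$. Suppose first that $|p|\ge r_0$, so $c(p)=0$. Either $|w|\ge2R_1$ or $Q(x,y)=(p,w)$. In both cases $\Delta$ fixes $Q(x,y)$, and (10) holds with $q=0$.

Suppose next that $|p|<r_0$. Then $w=A^{-1}(x-p)$ has norm at most $e^{-T}R_1$. So $Q(x,y)=(p,w)$, and $\Delta$ replaces $w$ by $w'=e^{c(p)}w\in B_{R_1}$. Hence $x'=p+A(w')\in B_{R_2}$ and $y'=w'-A^{-1}(x')$. This is (10) with $q=p$.

*Step 4: reversing the levels.* Rotation of $S$ through a half turn in a plane containing $e$ is a sphere gate. It replaces $|y|$ by $1/|y|$. Let $\beta$ be the increasing piecewise linear homeomorphism of $\mathbb R$ with $\beta(-\log r_k)=\log r_{M-k}$, linear between these points and of slope $1$ beyond them. The map $\ell\mapsto\beta(\ell)$ is a radial gate, generated by
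$$
\gamma_t=(\beta-\mathrm{id})\circ\big((1-t)\,\mathrm{id}+t\beta\big)^{-1}.
$$
Let $\Omega$ be the rotation followed by this gate. It acts only on $y$, and
$$
\nu(|\Omega y|)=M-\nu(|y|).
$$

*Step 5: two passes.* Put $\Gamma=P\Omega P$. Let $x\in B_1$, let $y$ be arbitrary, and let $(x',y')=P(x,y)$. By (10), $x'\in B_{R_0}$. The two passes run for the times
$$
t_1=c(p(x,y))=c(p(x',y')),\qquad t_2=c(p(x',\Omega y')).
$$
Apply (9) at $(x',y')$ and at $(x',\Omega y')$, and apply (10) twice. This gives
$$
|t_1+t_2-T|\le\frac{4T}M,\qquad\pi\Gamma(x,y)=q'+\Phi_{t_2}\big(q-q'+\Phi_{t_1}(x-q)\big), \tag{11}
$$
with $|q|,|q'|\le r_0$. The map $(t,x)\mapsto\Phi_t(x)$ is uniformly continuous on bounded sets. For $r_0$ small and $M$ large, $\pi\Gamma(x,y)$ is therefore within $\varepsilon/2$ of $\Phi_T(x)$, uniformly in $x$ and $y$.

*Step 6: Lipschitz data.* The functions $a$ and $b$ are bounded and uniformly continuous, but need not be Lipschitz. A map $X\to X$ with modulus of continuity $\mu$ is $(2\mu(\eta)/\eta)$-Lipschitz on a maximal $\eta$-separated set. Kirszbraun's theorem extends this restriction to $X$ with the same Lipschitz constant, and the extension is within $3\mu(\eta)$ of the original map.

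Approximate $a$ and $b$ in this way, and multiply the approximation of $b$ by a cutoff equal to $1$ on the support of $b$. Each factor of $\Gamma$ is uniformly continuous on $X\times S$, and it changes by a uniformly small amount. Hence $\Gamma$ is a uniform limit of circuits. This proves the first assertion.

*Step 7: size.* Let $A$ be $L$-bilipschitz with $A(0)=0$, and assume $L\ge2$. Then $a$ and $b$ are $3L$-Lipschitz, so Step 6 is not needed. Take
$$
R_0=1+2L^2e^T,\qquad R_1=Le^T(R_0+1),\qquad R_2=1+LR_1,
$$
$$
r_0=\frac{e^{-2T}}{8L^4},\qquad r_k=r_0L^{-k},\qquad M=\lceil16L^2Te^T\rceil.
$$
Since $\Phi_t$ is $L^2e^t$-Lipschitz, (11) gives
$$
|\pi\Gamma(x,y)-\Phi_T(x)|\le4L^4e^{2T}r_0+L^2e^T\,\frac{8T}M\le1.
$$

The circuit $Q$ has six gates and size at most $C_LT$. By (8), the gate $\Delta$ has size at most $CT+\log(2+1/r_M)$. The circuit $\Omega$ consists of a rotation and the dilation by $r_0r_M$. Since $\log(1/r_M)\le C_LM$, the circuit $\Gamma$ has $28$ gates and size at most $C_LTe^T$. ∎

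**Proof of Proposition 5.** Identify $X$ with $\mathcal H\oplus\mathcal H$. For $0<\delta\le e^{-n}$ put
$$
s_i(x)=\sigma(x_i/\delta)\quad(i=1,2),\qquad\Theta(x)=(x,s_1(x)).
$$
We show that each gate $\Gamma_0$ of size $\alpha\le n$ has a flow $G_0$ of cost at most $C(\alpha+\log(1/\delta))$ with
$$
d(\Theta G_0(x),\Gamma_0\Theta(x))\le e^{C\alpha}\delta\qquad(x\in X). \tag{12}
$$
This suffices. Each such gate is $e^{C\alpha}$-Lipschitz, so the composition $G$ of these flows satisfies $d(\Theta G,\Gamma\Theta)\le e^{C'n}\delta$ for an absolute $C'\ge1$. We then take $\delta=\eta e^{-C'n}$.

*Sphere gates.* Given $\xi_t$, define
$$
v_t(x)=\big(\delta\Lambda_{x_1/\delta}K^x_t,\ 0\big),\qquad K^x_t=\xi_t(x,s_1(x))\wedge s_1(x).
$$
We have $|K_t^x|\le2\alpha$ and $\operatorname{Lip}_xK_t^x\le C(e^\alpha+\alpha/\delta)$. Since $\delta e^\alpha\le1$, Lemma 2 gives
$$
|v_t|\le2\alpha\delta,\qquad\operatorname{Lip}v_t\le C\alpha.
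$$
Along a trajectory, $x(t)$ stays within $2\alpha\delta$ of $x(0)$, and (6) gives $\dot s_1=\xi_t(x(t),s_1)$. Gronwall's inequality now yields (12).

*Read gates.* Lift the field generating the map $\psi$ of Lemma 4 by the same formula, using both summands of $X$. We obtain a flow $\Psi$ of cost $C$ with
$$
|\Psi(x)-x|\le C\delta,\qquad(s_1,s_2)\circ\Psi=\psi\circ(s_1,s_2).
$$
Write $b=(b_1,b_2)$ and define
$$
U_1(x)=(x_1+b_1(s_2(x)),\,x_2),\qquad U_2(x)=(x_1,\,x_2+b_2(s_1(x))),
$$
$$
G_0=\Psi^{-1}U_1\Psi U_2.
$$

Let $s=s_1(x)$, and suppose that $s\in D$. The map $U_2$ adds $b_2(s)$ and preserves $s_1$. After $\Psi$ we have $s_2=s$. The map $U_1$ then adds $b_1(s)$ and preserves $s_2$. Since $\psi^{-1}=\tau$ on $S\times D$, the map $\Psi^{-1}$ restores $s_1=s$. Thus $s_1(G_0x)=s$ and $|G_0x-x-b(s)|\le C\delta$.

If $s\notin D$, then $U_2$ fixes $x$. Since $\psi(D\times S)=S\times D$, we have $s_2(\Psi x)\notin D$, and so $G_0x=x$. This proves (12) in both cases.

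It remains to bound the cost. Put $\lambda=e^\alpha/\delta$. The shear that adds $b_2(s_1(x))/\lambda$ to $x_2$ is a flow of cost $1$. The map $U_2$ is its conjugate by $(x_1,x_2)\mapsto(x_1,\lambda x_2)$, which is a flow of cost $\log\lambda$. The same argument applies to $U_1$. Hence $G_0$ has cost at most $C+4\log\lambda$. ∎

### A.5 Proofs of Theorems 1 and 3 and Corollary 1

**Proof of Theorem 1.** Assume (b). Then $F$ and $F'$ are uniform limits of Lipschitz maps on each ball, so they are uniformly continuous there. The identities $GG^{-1}=G^{-1}G=\mathrm{Id}$ pass to the limit as in the proof of Lemma 1. This gives (a).

For the converse, let $\mathcal N$ be the closure in $\mathcal G$ of the group of flows. By Lemma 1 it is a closed subgroup, and it contains all translations and dilations.

Let $A\in\mathcal G$ be the identity on $B_\rho$, $\rho\le1$. By Propositions 4 and 5, $\Phi_T$ is a uniform limit of flows on $B_1$. By (4), $A$ is then a uniform limit of flows on $B_{\rho e^T}$. As $T\ge1$ is arbitrary, $A\in\mathcal N$. Conjugating by translations, we see that $\mathcal N$ contains every element of $\mathcal G$ that is the identity on some ball.

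If $F(0)=0$, Proposition 3 now gives $F_r\in\mathcal N$ for all $r>0$, and (3) gives $F\in\mathcal N$. Hence $\mathcal N=\mathcal G$. Flows are $\kappa$-networks by (2), and the inverses converge by Lemma 1. ∎

**Proof of Theorem 3.** Translation by $F(0)$ is one layer, so assume $F(0)=0$.

Let $R'\ge2$, and let $A$ be $A_F$ or $A'_F$. By Proposition 3, $A$ is $C_L$-bilipschitz and is the identity on a ball of radius $\rho=1/C_L\le1$ centered in $B_{C_0}$. Move the center to $0$, and put $T=1+\log((R'+C_0)/\rho)$. Equation (4), Proposition 4, and Proposition 5 with $\eta=1$ give a flow that approximates $A$ within $2$ on $B_{R'}$. Its cost is at most $C_LR'\log R'$.

Approximate $A'_F$ in this way on $B_{R'}$, and $A_F$ on a ball of radius $C_LR'$ containing the image of $B_{R'}$ under the first approximation. By Proposition 3(ii), the composition $G$ satisfies $\|G-F\|_{R'}\le C_L'$ for some $C'_L\ge1$. Its cost is at most $C_LR'\log R'$.

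Apply this to $F^{(r)}$ with $r=\varepsilon/(LC_L')$ and $R'=3R/r$, and scale back. We obtain a flow $G$ with
$$
\|G-F\|_{3R}\le\varepsilon/L
$$
and cost at most $C_L(R/\varepsilon)\log(R/\varepsilon)$. The depth bound follows from (2). The estimate for the inverse follows from (5) with $H=F^{-1}G$.

All numerical parameters in this construction, including $\delta$ and the subdivision of time, can be chosen in terms of $L,\kappa,R,\varepsilon$ alone. The operator $F$ enters only through $F(0)$ and the functions $a,b$ in the proof of Proposition 4. By Proposition 3 and Lemma 1, these functions depend continuously on $F$ in the supremum norm. The explicit formulas in Appendix A.4 show that the vector fields then converge uniformly on $X$ when $F_n\to F$. They have a common Lipschitz bound, so Gronwall's inequality gives uniform convergence of the residuals. ∎

**Proof of Corollary 1.** Each $P_VN_j$ is $\kappa$-Lipschitz, which gives (i). The difference of two discretized networks is at most $(1+\kappa)^J\sum_j\sup_X|N_j-N'_j|$, which gives (ii).

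For (iii), let $H=\mathrm{Id}+N$ be a layer and put $H_V=(\mathrm{Id}+P_VN)|_V$. For $v\in V$ and $x\in X$,
$$
|H_Vv-Hx|\le(1+\kappa)|v-x|+|(I-P_V)N(x)|,
$$
$$
(1-\kappa)|v-x|\le|H_Vv-Hx|+|(I-P_V)N(x)|.
$$
The last term tends to $0$ uniformly on compact sets as $V\to X$. Induction over the layers shows that $F_VP_V\to G$ and $F_V^{-1}P_V\to G^{-1}$ uniformly on compact sets. Now apply Theorem 3. ∎

### A.6 Proof of Theorem 4

The map is built from the belt trick and resembles the barbell diffeomorphisms of [5]. Step 3 uses nearly maximal stretching, in the manner of [7, 17]. Notation introduced in this subsection is local to it.

*Step 1: the map.* Since $\pi_1(SO(3))=\mathbb Z/2$, there is a smooth map $O(z,r)\in SO(3)$, of period $1$ in $z$, with the following properties. For $r\le1$ it is the rotation through $4\pi z$ about the axis $e_3$. For $r\ge2$, and for $z=0$, it is the identity.

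The map $(z,r)\mapsto O(z,r)e_3$ from $[0,1]\times[1,2]$ to $\mathbb S^2$ is constant on the boundary. Its degree is nonzero, because the boundary homomorphism $\pi_2(\mathbb S^2)\to\pi_1(SO(2))$ takes its class to that of the nontrivial loop $O(\cdot,1)$.

For $u\in\mathbb R^3$ put $U_z^{a,\rho}(u)=a+O(z,|u-a|/\rho)(u-a)$. Let
$$
a_0=0,\qquad a_1=\tfrac18e_3,\qquad a_2=\tfrac34e_3,\qquad\varphi_z=U_z^{0,1/4}\big(U_z^{a_0,1/40}U_z^{a_1,1/40}\big)^{-1}.
$$
Then $\varphi_z$ is the identity for $|u|\ge1/2$ and within distance $1/40$ of each $a_i$.

Let $S_i(u)=a_i+(u-a_i)/100$. These similarities send the unit ball into the three disjoint balls just mentioned. Their attractor $\mathcal C$ contains the points $a_i$. For a finite word $w$ in $\{0,1,2\}$, let $S_w$ be the corresponding composition, with ratio $r_w=100^{-|w|}$. The diffeomorphisms
$$
(u,z)\mapsto\big(S_w\varphi_{z/r_w}S_w^{-1}(u),z\big)
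$$
have disjoint supports. They and their inverses have a common derivative bound. Their product therefore converges uniformly to a bilipschitz map $f(u,z)=(f_z(u),z)$. By construction,
$$
f_0=\mathrm{Id},\qquad f_{z+1}=f_z,\qquad S_w^{-1}f_{r_wz}S_w=f_z\quad\text{on }\{|u|\le1\}. \tag{13}
$$

Let $\gamma(s)=(1-s)a_1+sa_2$. The map
$$
(z,s)\mapsto f_z(\gamma(s))/|f_z(\gamma(s))|
$$
equals $e_3$ on the boundary of $[0,1]^2$. Where $1/4\le|\gamma(s)|\le1/2$, it equals $O(z,4|\gamma(s)|)e_3$. Elsewhere it stays in the open hemisphere about $e_3$. It therefore has degree $d_0\ne0$.

*Step 2: passage to a limit.* Fix $J$ and $\kappa$, and suppose that the infimum in Theorem 4 is zero. We now allow $X'$ to be any Hilbert space, and put $V=\mathbb R\oplus X'$. Call a $\kappa$-network of depth $J$ on $\mathbb R^3\oplus V$ *exact* if it agrees with $f\times\mathrm{Id}$ on $\{|u|\le1\}\times V$.

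Consider any sequence of $\kappa$-networks of depth $J$ that is bounded at $0$. By translating the intermediate spaces, we may assume that all layers but the last fix $0$. The layers then have limits along a free ultrafilter. These are $\kappa$-layers on the Hilbert space in which $X'$ is replaced by its ultrapower.

Take networks $G^k$ with $\|G^k-F\|_1\to0$. Choose $m_k\to\infty$ so slowly that $100^{m_k}\|G^k-F\|_1\to0$. By (13), the limit of $x\mapsto100^{m_k}G^k(100^{-m_k}x)$ is an exact network.

*Step 3: straightening along three planes.* Write $G_0=\mathrm{Id},G_1,\dots,G_J$ for the partial compositions of a network. We claim that there are an exact network, a vector $v=(1,v')\in V$ and vectors $\alpha_0,\dots,\alpha_J$ such that
$$
G_j(a_i,\xi+zv)=G_j(a_i,\xi)+z\alpha_j\qquad(\xi\in V,\ z\in\mathbb R,\ i=0,1,2). \tag{14}
$$

Start with any exact network, and let $\Lambda\ge1$ be a Lipschitz constant of $\mathbf G=(G_0,\dots,G_J)$, regarded as a map into a Hilbert direct sum. For each integer $n\ge1$ we find the following data:

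- a word $w$, with ratio $r=r_w$;
- a point $\xi_0\in V$ whose first coordinate lies in $r\mathbb Z$;
- vectors $v=(1,v')$ and $\alpha$ with $|v|\le2$ and $|\alpha|\le2\Lambda$.

They will satisfy
$$
|\mathbf G(S_wa_i,\xi+zv)-\mathbf G(S_wa_i,\xi)-z\alpha|\le r/n \tag{15}
$$
for $i=0,1,2$, $|\xi-\xi_0|\le nr$ and $0\le z\le nr$. Conjugation by the similarity $(u,\xi)\mapsto(S_wu,\xi_0+r\xi)$ preserves exactness, by (13). A limit as in Step 2 then gives (14) for $z\ge0$, and hence for all $z$.

To obtain (15), choose an integer $M\ge288\Lambda^2n^5$ and then $0<\eta<1/(24Mn^3)$. For $c\in\mathcal C$, $\xi_*\in V$, $v=(1,v')$ and $\ell>0$, put
$$
\alpha=\frac{\mathbf G(c,\xi_*+\ell v)-\mathbf G(c,\xi_*)}{\ell},\qquad q=|\alpha|^2-2\Lambda^2|v|^2.
$$
We have $q\le-\Lambda^2|v|^2$, and the supremum $q^*$ of $q$ is at least $-2\Lambda^2$. Fix data with $q>q^*-\eta$. Then $|v|\le2$ and $|\alpha|\le2\Lambda$.

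Let $k\colon[0,\ell]\to X'$ be continuous and piecewise linear, vanishing at the endpoints. For $c'\in\mathcal C$, let $Y(z)$ be the derivative of $\mathbf G(c',\xi_*+zv+k(z))$. By the definition of $q^*$,
$$
|Y|^2\le q^*+2\Lambda^2|v+k'|^2\qquad\text{almost everywhere}.
$$
The mean of $k'$ is zero, and the mean of $Y$ is within $2\Lambda|c'-c|/\ell$ of $\alpha$. Expanding the square shows that, for $c'$ close enough to $c$ and for every such $k$,
$$
\int_0^\ell|Y-\alpha|^2\le2\eta\ell+2\Lambda^2\int_0^\ell|k'|^2. \tag{16}
$$

Choose a long word $w$ with $c\in S_w(\mathcal C)$, so that (16) holds at the three points $c'=S_wa_i$. If $r$ is small enough, $[0,\ell]$ contains at least $\ell/(2Mr)$ nonoverlapping intervals of length $Mr$ whose midpoints $z_0$ give admissible points $\xi_0=\xi_*+z_0v$. Suppose that (15) fails at all these points. Then for one value of $i$ it fails for $m\ge\ell/(6Mr)$ of the intervals.

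Each failure occurs on a segment of a line $z\mapsto\xi_*+zv+k_0$, where $k_0\in X'$, $|k_0|\le3nr$ and $|z-z_0|\le2nr$. Let $k$ equal $k_0$ on the middle half of that interval and pass linearly to $0$ at its endpoints. Put $k=0$ outside the $m$ intervals.

By the Cauchy–Schwarz inequality, each of these intervals contributes at least $r/n^3$ to the left side of (16). It contributes at most $72n^2r/M$ to $\int|k'|^2$. Consequently
$$
\frac{\ell}{12Mn^3}\le\frac{mr}{2n^3}\le2\eta\ell,
$$
contrary to the choice of $\eta$. This proves (15), and with it (14).

*Step 4: the degree.* Take an exact network satisfying (14), normalized so that $G_j(0)=0$ for all $j$. Interpolate $G_j$ and $\alpha_j$ linearly to obtain $G_t$ and $\alpha_t$, $0\le t\le J$. Each $G_t$ is a $\kappa$-network, so all of them are $\Lambda$-bilipschitz for a common $\Lambda$. Equation (14) holds for every $t$, and $\alpha_0=\alpha_J=v$.

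Let $H(t,z,s)$ be the $\mathbb R^3$-component of
$$
G_t^{-1}\big(G_t(\gamma(s),zv)-z\alpha_t\big).
$$
By (14), the $\Lambda^2$-bilipschitz map $G_t^{-1}(G_t(\cdot)-z\alpha_t)$ takes each plane $\{a_i\}\times V$ onto itself. Measuring the distance to the plane with $i=0$ gives $|H|\ge1/(8\Lambda^2)$. The other two planes give $H=a_1$ for $s=0$ and $H=a_2$ for $s=1$. Moreover,
$$
H(0,z,s)=H(t,0,s)=\gamma(s),\qquad H(J,z,s)=f_z(\gamma(s)).
$$

For a positive integer $m$, consider $H/|H|$ on the box $[0,J]\times[0,m]\times[0,1]$. It equals $e_3$ on the four faces $t=0$, $z=0$, $s=0$, $s=1$, and on the edge where $t=J$ and $z=m$. On the face $t=J$ it has degree $md_0$. Its degree on the remaining face $z=m$ is therefore $\pm md_0$.

On that face,
$$
G_t(\gamma(s),mv)-m\alpha_t=G_t(\gamma(s),mv)-G_t(0,mv).
$$
This expression is bounded by $\Lambda$, is $\Lambda$-Lipschitz in $s$, and is affine in $t$ between consecutive integers. The map $(t,x)\mapsto G_t^{-1}(x)$ is Lipschitz on bounded sets. So $H/|H|$ is Lipschitz on the face $z=m$, with a constant independent of $m$. By the area formula its degree is bounded independently of $m$. This contradicts $d_0\ne0$. ∎
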